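# Mean-Square Stabilizability of Networked Adaptive Control Loops With a Common Random-Walk Parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how fast an unknown parameter may drift before a network of cooperating adaptive controllers must lose stability. We consider $n$ fully actuated linear plants of dimension $m$, with measured states and Gaussian noises. Their common system matrix is a Gaussian random walk with known entrywise increment variance $\gamma^2$. Data cross one edge of a connected graph per step, with no limit on message size, and no information condition is assumed. A single plant is shown to be mean-square stabilizable if and only if $\gamma^2\lambda_m<1$, where $\lambda_m$ is the Perron root of an explicit integer matrix. For every fixed connected graph, the critical variance is asymptotic to $4n/(em^2)$ as $m\to\infty$, which is $n$ times that of a single plant. In high dimension, the network can therefore be stabilized at drift rates where none of its plants can be stabilized individually. Finally, for all $n$, $m$ and connected graphs, the critical variance is determined up to an absolute constant factor.**

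***Index Terms*—Adaptive control, distributed adaptive filters, feedback capability, random Riccati equation, time-varying parameters.**

## I. Introduction

Distributed adaptive filters let the nodes of a network track a common time-varying parameter by exchanging information with their neighbors [1], [2]. Much of their theory assumes independent or stationary regressors, which excludes signals generated by feedback. Building on [3], Xie and Guo [1] removed these assumptions for diffusion normalized least-mean-squares (NLMS) filters. They showed that, under a cooperative information condition, a network can track a parameter that no sensor can track alone. Among the problems they left open is the combination of distributed adaptive filtering with distributed control.

Closing the loops changes the question in two ways. The regressors become the states of the plants, so excitation has to be proved rather than assumed. Also, the tracking error multiplies the state, so a bounded error may still be too large for stability. One would like to know the largest drift that any distributed feedback law can withstand, and how much of it is due to cooperation. Later work has treated distributed least squares [4], compressed communication [5], and cooperative adaptive control with constant parameters [6], but not this limit.

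The question is difficult even for one plant, because each input both regulates the state and selects the next regressor [7]. For parameters that are independent over time, nothing can be learned, and the limit is the uncertainty threshold of Athans *et al.* [8]. For a scalar plant with a Gauss–Markov parameter, Meyn and Caines [9] found the sharp condition that the innovation variance of the parameter be less than one; see also [10]. Guo [11] gave sufficient conditions for higher-order systems, and Xue and Guo [12] treated parameters that jump in a finite set. The limits of feedback for a fixed unknown nonlinear function are studied in [13] and [15], and over networks in [14]. We know of no exact threshold for an unobserved random-walk matrix in dimension $m\ge2$, either for one plant or for a network.

In this paper, we find this threshold for one fully actuated Gaussian plant in every dimension. We then show that any fixed connected network of $n$ such plants multiplies it by a factor tending to $n$ as $m\to\infty$. For arbitrary connected networks, we determine it up to an absolute constant. The negative results cover all nonlinear and randomized laws.

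The main observation is that the random Riccati equation becomes linear in expectation when its characteristic polynomial is weighted by the variance of the state. In that recursion, any attempt to steer the regressor adds a nonnegative term. Several tools are borrowed: conditionally Gaussian filtering [16], expected characteristic polynomials under rank-one updates [17], determinant potentials [18], and a variational bound on the smallest eigenvalue of a Gram matrix [19].

Sections II and III give the model and some definitions. The results are stated in Section IV and proved in Section V. Section VI contains examples, and Section VII some closing remarks.

## II. Problem Formulation

Consider $n$ plants with states $x_k^i\in\mathbb R^m$ and inputs $u_k^i\in\mathbb R^m$:
$$x_{k+1}^i=\Theta_kx_k^i+u_k^i+w_{k+1}^i,\qquad \Theta_k=\Theta_{k-1}+\gamma\Omega_k,\qquad k\ge0. \tag{1}$$
Here $\Theta_k\in\mathbb R^{m\times m}$ is unobserved, $\Theta_{-1}=0$, $\gamma>0$ is known, and the initial states are deterministic. Node $i$ measures its state, and hence also
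$$y_k^i\triangleq x_{k+1}^i-u_k^i=\Theta_kx_k^i+w_{k+1}^i. \tag{2}$$
Each row of (2) is the regression model of [1], with regressor $x_k^i$. To randomize $u_k^i$, the node may use a dither $\eta_{k+1}^i\in\mathbb R^m$. We call $(x_s^l,y_s^l,\eta_{s+1}^l)$ the *datum* $(l,s)$.

The nodes communicate over an undirected graph, once between each measurement and the next input. Put $d_{li}=\max\{1,\operatorname{dist}(l,i)\}$ and $D=\max_{l,i}d_{li}$. The data that can reach node $i$ before it chooses $u_k^i$ are
$$\mathcal C_k^i=\{(l,s):0\le s\le k-d_{li}\}.$$
Let $\mathcal G_k^i$ be the $\sigma$-algebra they generate. Let $\mathcal F_k$ be generated by all data with $s<k$, which is the information of a fusion center.

All positive results use the following law, with parameters $\beta\in[0,1)$ and $\delta\in(0,1]$.

**Algorithm 1: Kalman filtering of relayed data with dithered certainty equivalence.** At time $k$, node $i$ performs three steps.

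1. *Relay:* exchange newly obtained data with the neighbors.
2. *Adapt:* compute $\widehat\Theta_k^i=\mathbb E[\Theta_k|\mathcal G_k^i]$ and the conditional covariance $\gamma^2P_k^i$ of a row of $\Theta_k$.
3. *Control:* apply $u_k^i=-\widehat\Theta_k^ix_k^i+(v_k^i-q_k^i)^{1/2}\eta_{k+1}^i$, where
$$q_k^i=1+\gamma^2(x_k^i)^TP_k^ix_k^i,\qquad v_k^i=\frac1{\gamma^2\delta}+\frac{q_k^i}{1-\beta}. \tag{3}$$

Step 2 needs only finite memory. Data at least $D$ steps old have reached every node and can be absorbed into an ordinary Kalman filter. Note also that the dither variance $v_k^i-q_k^i$ is at least $\beta v_k^i$.

## III. Some Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. Inequalities between symmetric matrices are in the semidefinite order, and those between vectors are entrywise.

**Definition 3.1:** A law is *admissible* if each $u_k^i$ is measurable with respect to $\mathcal G_k^i\vee\sigma(\eta_{k+1}^i)$. System (1) is *stabilizable* if some admissible law gives $\sup_{k,i}\mathbb E\|x_k^i\|^2<\infty$.

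**Definition 3.2:** Let $\lambda_m$ be the Perron root of the irreducible $m\times m$ matrix
$$M_{ba}=a\binom{m-a+1}{b-a+1},\qquad 1\le a,b\le m,$$
where a binomial coefficient with negative lower index is zero.

**Definition 3.3:** Let $B_i(j)$ be the set of nodes within distance $j$ of node $i$, and put
$$V_i(r)=\sum_{j=1}^r|B_i(j)|,\qquad \tau_i=\min\{r:V_i(r)\ge m\},\qquad \tau=\max_i\tau_i.$$
Thus $V_i(r)$ counts the data of age at most $r$ that are available to node $i$.

**Definition 3.4:** The *frozen model* treats the realized regressors as constants:
$$\vartheta_k=\omega_0+\dots+\omega_k,\qquad Y_s^l=(x_s^l)^T\vartheta_s+\gamma^{-1}\epsilon_s^l,$$
with independent $\omega_k\sim N(0,I_m)$ and $\epsilon_s^l\sim N(0,1)$. For a set $J$ of data, $P_k[J]$ is the covariance of $\vartheta_k$ given $\{Y_s^l:(l,s)\in J\}$. We write $P_k$ when $J$ consists of all data with $s<k$.

Note that $P_k[J]$ decreases when observations are added or their noise variances are reduced.

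## IV. Main Results

The following conditions are assumed throughout, and all results hold for every initial state.

**Condition 4.1 (Network Topology):** The graph is connected.

**Condition 4.2 (Drift and Noise):** All entries of the $\Omega_k$, $w_k^i$ and $\eta_k^i$ are independent $N(0,1)$ variables.

### A. Exact Threshold of a Single Loop

**Theorem 4.1:** Let $n=1$ and $m\ge1$. System (1) is stabilizable **if and only if** $\gamma^2\lambda_m<1$. In that case, Algorithm 1 with $\beta=0$ and sufficiently small $\delta$ stabilizes it.

**Remark 4.1:** Certainty equivalence with a dither of constant variance thus reaches the limit. No form of directed probing enlarges the stabilizable range. Since $\lambda_1=1$, the scalar case agrees with the condition of [9].

### B. The Gain From Cooperation

**Theorem 4.2:** Fix a connected graph with $n\ge1$ nodes and a number $\varepsilon\in(0,1)$. There exists $m_0$ such that, for all $m\ge m_0$:

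1. if $\gamma^2\le(1-\varepsilon)\dfrac{4n}{em^2}$, then Algorithm 1 with suitable parameters stabilizes (1);
2. if $\gamma^2\ge(1+\varepsilon)\dfrac{4n}{em^2}$, then $\sum_i\mathbb E\|x_k^i\|^2$ grows at least exponentially under every admissible law, and even if all inputs are chosen by a fusion center.

**Remark 4.2:** Taking $n=1$ gives $\lambda_m\sim em^2/4$. Now fix $n\ge2$ and $1<\kappa<n$, and let $\gamma^2=\kappa/\lambda_m$ with $m$ large. No law stabilizes an isolated plant, yet every connected network of $n$ such plants is stabilizable. This is the closed-loop counterpart of the cooperative effect found in [1].

When the graph grows with $m$, communication delays matter. The next theorem covers all sizes.

**Theorem 4.3:** There is an absolute constant $c>0$ with the following property. For all $m,n\ge1$ and every connected graph, Algorithm 1 with $\beta=1/2$ and $\delta=1$ stabilizes (1) if $\gamma^2\le c/(m\tau)$. The system is not stabilizable if $\gamma^2\ge2/(m\tau)$.

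**Remark 4.3:** The number $\tau$ is the shortest window in which the regressors reaching each node could possibly span $\mathbb R^m$. The proof shows that the closed loop generates cooperative excitation, with high probability, on windows of this order.

## V. Proofs of the Main Theorems

A constant $C$ may depend on the system and the design parameters, but never on time indices.

### A. Proof of Theorem 4.1

We begin with four lemmas valid for every $n$. Call a finite set $J$ of data *closed* if $(l,s)\in J$ implies $\mathcal C_s^l\subset J$. Each $\mathcal C_k^i$ is closed by the triangle inequality. So is every initial segment of the data listed in time order.

**Lemma 5.1 (cf. [16]):** Consider an admissible law and a closed set $J$. Given the data in $J$ and any further dithers, the rows of the process $\{\Theta_k\}$ are independent. Each has the conditional law of $\{\gamma\vartheta_k^T\}$ in the frozen model, with $\gamma Y_s^l$ set equal to the corresponding entry of $y_s^l$.

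*Proof:* Fix the dithers and list $J$ in time order. Since $J$ is closed, each regressor is a function of outputs listed before it. The density of the outputs given $\{\Theta_k\}$ is therefore proportional to
$$\prod_{(l,s)\in J}\exp\{-\|y_s^l-\Theta_sx_s^l\|^2/2\}.$$
As a function of the parameter, this is the likelihood for constant regressors. It factors over rows, as does the prior. Bayes' formula gives the claim. ∎

Hence $P_k^i=P_k[\mathcal C_k^i]\ge P_k$. Define $q_k^i$ by (3) for any admissible law. Then:

- given $\mathcal G_k^i$ and $\eta_{k+1}^i$, the state $x_{k+1}^i$ is Gaussian with covariance $q_k^iI$;
- $P_{k+1}^i$ is $\mathcal G_k^i$-measurable, because $(l,s)\in\mathcal C_{k+1}^i$ with $s\ge1$ implies $(l,s-1)\in\mathcal C_k^i$.

**Lemma 5.2:** (a) For $k\ge m$, we have $\operatorname{tr}P_k^i\ge m\tau_i/2$ and $\operatorname{tr}P_k\ge m^2/(2n)$.

(b) Suppose the quantities $g_a^T\vartheta_{s_a}$, with constant $g_a$ and $k-h\le s_a<k$, are observed in independent Gaussian noises of variance at most $\delta'$. If $H=\sum_ag_ag_a^T$ is invertible, the conditional covariance $P$ of $\vartheta_k$ satisfies
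$$\|P\|\le(h\|H\|+\delta')\|H^{-1}\|,\qquad \operatorname{tr}P\le(h\operatorname{tr}H+\delta'm)\|H^{-1}\|.$$

*Proof:* (a) The increment $\omega_{k-r}$ enters at most $V_i(r)$ observations in $\mathcal C_k^i$. Let $\Pi_r$ project onto the orthogonal complement of their regressors. The vectors $\Pi_r\omega_{k-r}$ are mutually independent. They are also independent of the observations and of the remaining components of the increments. Thus $P_k^i\ge\sum_{r=0}^k\Pi_r$, and
$$\operatorname{tr}P_k^i\ge\sum_{r\ge0}(m-V_i(r))_+.$$
The function $V_i$ is convex, $V_i(0)=0$, and $V_i(\tau_i-1)<m$. The sum is therefore at least $m\tau_i/2$. For $P_k$, replace $V_i(r)$ by $nr$.

(b) Put $H_r=\sum_{a:s_a<r}g_ag_a^T\le H$. Comparison with the ordinary least-squares estimate gives
$$P\le\sum_{r=k-h+1}^kH^{-1}H_r^2H^{-1}+\delta'H^{-1}.$$
The first bound follows from $H_r^2\le\|H\|H$. The second follows from
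$$\operatorname{tr}(H_rH^{-2}H_r)\le\|H^{-1}\|\operatorname{tr}(H_rH^{-1}H_r)\le\|H^{-1}\|\operatorname{tr}H_r.\qquad∎$$

Under Algorithm 1, define for $k\ge1$
$$g_k^i=x_k^i/(v_{k-1}^i)^{1/2},\qquad \pi_k^i=(g_k^i)^TP_k^ig_k^i.$$
Then $g_k^i$ is $N(0,I)$, independent of $\mathcal G_{k-1}^i$, and $\mathcal G_k^i$-measurable. For each fixed $i$, the sequence $\{g_k^i\}$ is thus i.i.d. The sequences of different nodes are in general dependent.

After scaling, the frozen observation $(l,s)$ with $s\ge1$ has regressor $g_s^l$ and noise variance $1/(\gamma^2v_{s-1}^l)\le\delta$. Fix $i$, write $g_k=g_k^i$, and let $\delta'\ge\delta$. Keeping only the node's own observations gives $P_k^i\le\bar P_k$, where
$$\bar P_1=2I,\qquad \bar P_{k+1}=\bar P_k-\frac{\bar P_kg_kg_k^T\bar P_k}{\delta'+g_k^T\bar P_kg_k}+I. \tag{4}$$

**Lemma 5.3:** Under Algorithm 1, $\sup_k\|\bar P_k\|_{L_p}<\infty$ for every $p<\infty$. Moreover, (1) is stabilized if there is $\lambda>0$ with $\gamma^2\lambda<1-\beta$ and
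$$\mathbb E\prod_{s=j+1}^{j+k}\pi_s^i\le C\lambda^k\qquad\text{for all } i \text{ and } j,k\ge0. \tag{5}$$

*Proof:* We have $\bar P_k\le(k+1)I$. For $k>h$, apply Lemma 5.2(b) to the last $h$ regressors. Each diagonal entry of $H^{-1}$ is the reciprocal of a $\chi^2_{h-m+1}$ variable. Taking $h$ large in terms of $m$ and $p$ proves the first claim.

By (3), $v_k^i=\text{const}+\gamma^2(1-\beta)^{-1}\pi_k^iv_{k-1}^i$. Iterating and using (5) shows that $\mathbb E\|x_{k+1}^i\|^2=m\,\mathbb Ev_k^i$ is bounded. ∎

For $P\ge0$, define $\mathbf e(P)=(e_0(P),\dots,e_m(P))^T$ by $\det(I+tP)=\sum_ae_a(P)t^a$, and set $e_{m+1}=0$. Define nonnegative matrices $\mathbf L$ and $\mathbf U$ by
$$(\mathbf{Le})_a=(a+1)e_{a+1},\qquad(\mathbf{Ue})_b=\sum_{a\le b}\binom{m-a}{b-a}e_a.$$
Then $\mathbf e(P+I)=\mathbf{Ue}(P)$. Column $0$ of $\mathbf{UL}$ vanishes, and its block with indices $1,\dots,m$ is $M$. Since $(\mathbf{ULe})_0=e_1$, the matrix $\mathbf{UL}$ has spectral radius $\lambda_m$ and a strictly positive right eigenvector for it.

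**Lemma 5.4:** Let $P\ge0$, $\delta'\ge0$, $\delta'+g^TPg>0$, and $P^+=P-Pgg^TP/(\delta'+g^TPg)$. For $t\ge0$,
$$(\delta'+g^TPg)\det(I+tP^+)=\big(\delta'+g^TP(I+tP)^{-1}g\big)\det(I+tP). \tag{6}$$
Consequently,
$$(\delta'+g^TPg)\,e_a(P^+)=\delta'e_a(P)+g^TA_{a+1}g, \tag{7}$$
where $A_a$ depends only on $P$, $0\le A_a\le e_a(P)I$, and $\operatorname{tr}A_a=a\,e_a(P)$.

*Proof:* The matrix determinant lemma and the identity $P-tP(I+tP)^{-1}P=P(I+tP)^{-1}$ give (6). Let $\mu_j$ be the eigenvalues of $P$. Comparing coefficients gives (7), where $A_a$ has the eigenvectors of $P$ and eigenvalues $\mu_j\,\partial e_a/\partial\mu_j$. These lie in $[0,e_a]$ and sum to $ae_a$. ∎

*Sufficiency in Theorem 4.1:* Take $\delta'=\delta$ in (4). Since $g_s$ is standard Gaussian and independent of its predecessors, (7) yields
$$\mathbb E\Big[\mathbf e(\bar P_{j+k+1})\prod_{s=j+1}^{j+k}(\delta+g_s^T\bar P_sg_s)\Big]=\big(\mathbf U(\delta I+\mathbf L)\big)^k\,\mathbb E\,\mathbf e(\bar P_{j+1}).$$
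Coordinate $0$ of the left side dominates the left side of (5). The last expectation is bounded in $j$ by Lemma 5.3. The spectral radius of $\mathbf U(\delta I+\mathbf L)$ tends to $\lambda_m$ as $\delta\to0$. So if $\gamma^2\lambda_m<1$, Lemma 5.3 applies for small $\delta$.

*Necessity in Theorem 4.1:* We set up the argument for any $n\le m$ and any centralized law. Put $X_k=(x_k^1,\dots,x_k^n)$. Let $\mathcal H_k$ be generated by all dithers and by $\Theta_sX_s$ and $w_{s+1}^i$ for $s<k$ and all $i$. The states and inputs at time $k$ are $\mathcal H_k$-measurable.

By successive Gaussian conditioning, the rows of $\Theta_k$ given $\mathcal H_k$ are independent Gaussians with a common covariance $\gamma^2\Sigma_k$. Here $\Sigma_0=I$ and $\Sigma_{k+1}=\Sigma_k^++I$, where $\Sigma_k^+$ results from noise-free observations along the columns of $X_k$. Thus $\Sigma_{k+1}$ is $\mathcal H_k$-measurable, and $I\le\Sigma_k\le(k+1)I$.

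Given $\mathcal H_k$, the rows of $X_{k+1}$ are independent Gaussians with covariance $S_k=I_n+\gamma^2X_k^T\Sigma_kX_k$. Hence
$$\sum_i\mathbb E\|x_{k+1}^i\|^2\ge m\,\mathbb E\operatorname{tr}S_k. \tag{8}$$
The columns of $G=X_{k+1}S_k^{-1/2}$ are conditionally independent Gaussians with covariance $I$. The current inputs affect only their means. Moreover,
$$S_{k+1}=I_n+\gamma^2S_k^{1/2}G^T\Sigma_{k+1}GS_k^{1/2}. \tag{9}$$
Since $G$ and $X_{k+1}$ have the same column span, $\Sigma_{k+1}^+$ may be computed from $G$.

Now let $n=1$ and $\xi_k=S_k\,\mathbf e(\Sigma_{k+1})$. Whatever the conditional mean of $G$, we have $\mathbb E[G^TA_aG|\mathcal H_k]\ge\operatorname{tr}A_a$. Using (9), (7) with $\delta'=0$, and $\mathbf e(\Sigma_{k+2})\ge\mathbf 1$, we get
$$\mathbb E[\xi_{k+1}|\mathcal H_k]\ge\mathbf 1+\gamma^2\mathbf{UL}\,\xi_k.$$
Let $p\le\mathbf 1$ be a strictly positive eigenvector of $\mathbf{UL}$ for $\lambda_m$. If $\gamma^2\lambda_m\ge1$, induction gives $\mathbb E\xi_k\ge kp$. Coordinate $0$ of $\xi_k$ is $S_k$, so (8) rules out stability. ∎

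### B. Proof of Theorem 4.2

Here the graph is fixed, and $o(1)$ refers to $m\to\infty$, uniformly in time and in $\gamma$.

*Proof of part 2):* We keep the notation of (8) and (9), and first construct a test function. Fix an integer $K>n$, and put
$$t=2n/m,\qquad \phi(j)=(1-j^2/K^2)_+,\qquad p_b=t^b\phi(b-\lfloor m/2\rfloor).$$
Let $N$ be Poisson with mean $n$. For integers $|j|<K$, we have $\phi(j)\ge1/K$, and so
$$\mathbb E\phi(j+N-n)\ge\phi(j)-n/K^2\ge(1-n/K)\phi(j).$$
For $b$ in the support of $p$, it follows that
$$\begin{aligned}(p^T\mathbf{UL}^n)_b&=b(b-1)\cdots(b-n+1)\sum_{j\ge0}\binom{m-b+n}{j}p_{b-n+j}\\&\ge(1-o(1))\Big(1-\frac nK\Big)\Big(\frac{em^2}{4n}\Big)^np_b.\end{aligned} \tag{10}$$
Indeed, the sum has boundedly many nonzero terms, $b\sim m/2$, and $\binom{m-b+n}{j}t^j\to n^j/j!$.

Let $\tilde p^T$ be $p^T\mathbf U$ with all coordinates below $m/4$ set to zero. For large $m$, the vectors $\tilde p^T\mathbf L^n$ and $p^T\mathbf{UL}^n$ agree on the support of $p$.

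Next let $r\ge0$ be any vector supported on indices at least $m/4$. Let $P\ge0$ be nonzero, and let $g$ be Gaussian with covariance $I$ and arbitrary mean. By (7) with $\delta'=0$,
$$(g^TPg)\,r^T\mathbf e(P^+)=g^TAg,\qquad\operatorname{tr}A=r^T\mathbf{Le}(P),\qquad0\le A\le\frac{4\operatorname{tr}A}{m}I.$$
Anderson's inequality [20] says that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. In the centered case, $g^TAg$ has variance at most $8(\operatorname{tr}A)^2/m$. Chebyshev's inequality therefore gives, uniformly in $P$, $r$ and the mean,
$$\mathbb E\big[(g^TPg)\,r^T\mathbf e(P^+)\big]^{1/n}\ge(1-o(1))\big[r^T\mathbf{Le}(P)\big]^{1/n}, \tag{11}$$
where the power is taken inside the expectation.

Update $\Sigma_{k+1}$ with the columns of $G$ one at a time. Then $\det(G^T\Sigma_{k+1}G)$ is the product of the $n$ successive factors $g^TPg$. Apply (11) from the last column to the first, with $r^T=\tilde p^T\mathbf L^j$ for $j=0,\dots,n-1$. By (9) and (10), the variable
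$$W_k=\big[\det S_k\cdot p^T\mathbf e(\Sigma_{k+1})\big]^{1/n}$$
satisfies
$$\mathbb E[W_{k+1}|\mathcal H_k]\ge(1-o(1))\Big(1-\frac nK\Big)^{1/n}\frac{\gamma^2em^2}{4n}\,W_k.$$
Take $K$ large and then $m$ large, so that this factor exceeds one. The quantity $p^T\mathbf e(\Sigma_{k+1})$ is bounded by a polynomial in $k$, and $(\det S_k)^{1/n}\le\operatorname{tr}S_k/n$. Hence (8) gives exponential growth. ∎

For part 1), we need two more lemmas. The first controls unusually large values of $\pi_s^i$.

**Lemma 5.5:** Under Algorithm 1, let $0<\varepsilon\le1$ and $\zeta_s=1+\varepsilon^2\pi_s^i/m^2$. Then
$$\pi_s^i\le\min\{\pi_s^i,m^2/\varepsilon^2\}\,\zeta_s,\qquad\Big\|\prod_{s=j+1}^{j+k}\zeta_s\Big\|_{L_4}\le Ce^{5\varepsilon k}.$$

*Proof:* The first inequality is immediate. Use (4) with $\delta'=m^2/\varepsilon^2$, and (6) with $t=\varepsilon/m$. We have $P(I+tP)^{-1}\le I/t$, and adding $I$ to $P$ multiplies $\det(I+tP)$ by at most $e^{tm}$. Therefore
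$$\zeta_s\le e^{\varepsilon}\Big(1+\frac{\varepsilon\|g_s\|^2}m\Big)\frac{\det(I+t\bar P_s)}{\det(I+t\bar P_{s+1})}.$$
The determinants telescope and are at least one. The $g_s$ with $s>j$ are independent of each other and of $\bar P_{j+1}$. The $L_4$ norm of $\|g_s\|^2/m$ is at most $105^{1/4}<4$. Lemma 5.3 completes the proof. ∎

Call a sequence of events $\{E_s\}$, defined for each $m$ and $\gamma$, *rare* if the following holds. For all $K\ge1$ and $\varepsilon>0$, all sufficiently large $m$, and every $\gamma$,
$$\mathbb E\,K^{\#\{s\in(j,j+k]\,:\,E_s\text{ occurs}\}}\le Ce^{\varepsilon k}\qquad\text{for all }j,k.$$

**Lemma 5.6:** Fix $\varepsilon\in(0,1/2)$, and run Algorithm 1 with $\beta=\varepsilon$ and $\delta=1$. There are an integer $T$ and a number $n'\in[(1-\varepsilon)n,n]$, independent of $m$ and $\gamma$, and a rare sequence $\{E_k\}$ with the following property. Put
$$t=\frac{2n'}m,\qquad\Psi(P)=\det(I+tP)^{1/n'},\qquad\Lambda=\frac{em^2}{4n(1-\varepsilon)^3}.$$
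For large $m$, outside $E_k$, every node $i$ satisfies
$$\Psi(P_{k+T})\prod_{s=k}^{k+T-1}\pi_s^i\le\Lambda^T\,\Psi(P_k). \tag{12}$$

The proof is given in Appendix A.

*Proof of part 1):* We always have $P_{k+T}\le P_k+TI$, and so $\Psi(P_{k+T})\le e^{2T}\Psi(P_k)$. Replace $\pi_s^i$ in (12) by $\min\{\pi_s^i,m^2/\varepsilon^2\}$. The inequality then holds on $E_k$ as well, with the extra factor $K=(4en/\varepsilon^2)^T$, which does not depend on $m$.

Multiply over consecutive windows of length $T$ and use $\Psi\ge1$. This gives
$$\prod_{s=j+1}^{j+k}\pi_s^i\le C\Lambda^k\,\Psi(P_{j+1})\,K^{\#\{s\in(j,j+k]\,:\,E_s\text{ occurs}\}}\prod_{s=j+1}^{j+k}\zeta_s.$$
Apply Hölder's inequality with exponents $4,2,4$, together with Lemmas 5.3, 5.5 and 5.6. For large $m$, this proves (5) with $\lambda=\Lambda e^{6\varepsilon}$. The system is therefore stabilized when
$$\gamma^2<(1-\varepsilon)^4e^{-6\varepsilon}\frac{4n}{em^2}.$$
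Since $\varepsilon$ is arbitrary, part 1) follows. ∎

### C. Proof of Theorem 4.3

*Necessity:* Choose $i$ with $\tau_i=\tau$. By Lemma 5.2(a) and the two facts following Lemma 5.1, for $k\ge m$,
$$\mathbb Eq_{k+1}^i\ge1+\gamma^2\,\mathbb E[q_k^i\operatorname{tr}P_{k+1}^i]\ge1+\frac{\gamma^2m\tau}2\,\mathbb Eq_k^i.$$
If $\gamma^2m\tau\ge2$, then $\mathbb E\|x_{k+1}^i\|^2\ge m\,\mathbb Eq_k^i\to\infty$.

Sufficiency rests on the next lemma, which is proved in Appendix B.

**Lemma 5.7:** Run Algorithm 1 with $\beta=1/2$ and $\delta=1$, and put $h=7500\tau_i$. For $k\ge h$,
$$\mathbb P\{\operatorname{tr}P_k^i>69hm\mid\mathcal G_{k-h}^i\}\le2e^{-2m}.$$

*Sufficiency:* Fix $i$ and put $b=70hm$. Define
$$(\chi_s,\rho_s)=\begin{cases}(\pi_s^i/b,\ 1),&\operatorname{tr}P_s^i\le b,\\(1,\ \max\{1,m/h\}),&\text{otherwise.}\end{cases}$$
Lemma 5.5 with $\varepsilon=1$ gives $\pi_s^i\le b\chi_s\rho_s\zeta_s$. Since $P_s^i$ is $\mathcal G_{s-1}^i$-measurable, $\mathbb E[\chi_s^2|\mathcal G_{s-1}^i]\le3$.

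Consider a block $rh\le s<(r+1)h$ with $r\ge1$. In it, $P_s^i\le P_{rh}^i+hI$. So all $\rho_s$ in the block equal one unless $\operatorname{tr}P_{rh}^i>69hm$. In that case, the product of the $\rho_s^4$ over the block is at most
$$\max\{1,m/h\}^{4h}\le e^{4m/e}\le e^{2m}.$$
By Lemma 5.7, the block product is bounded by a $\mathcal G_{rh}^i$-measurable variable whose conditional mean given $\mathcal G_{(r-1)h}^i$ is at most $3$. The initial block and incomplete blocks contribute only a constant.

Successive conditioning and Hölder's inequality with exponents $2,4,4$ now give (5) with $\lambda=3^{3/4}e^5b$. This is at most an absolute constant times $m\tau$. Lemma 5.3 completes the proof. ∎

## VI. Examples

For a single plant with $m=2$ or $m=3$, the matrix $M$ is
$$\begin{pmatrix}2&2\\1&2\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}3&2&0\\3&4&3\\1&2&3\end{pmatrix}.$$
Thus $\lambda_2=2+\sqrt2$, and a planar plant is stabilizable exactly when $\gamma^2<1-1/\sqrt2$. The number $\lambda_3\approx7.20$ is the largest root of $\lambda^3-10\lambda^2+21\lambda-6$.

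For networks, Theorem 4.3 gives the following orders of magnitude.

| Graph | $\tau$ | Critical $\gamma^2$ |
|---|---|---|
| Single node | $m$ | $m^{-2}$ |
| Path, $n\ge m^{1/2}$ | $m^{1/2}$ | $m^{-3/2}$ |
| Square grid, $n\ge m^{2/3}$ | $m^{1/3}$ | $m^{-4/3}$ |
| Bounded-degree expander, $n\ge m\ge2$ | $\log m$ | $1/(m\log m)$ |
| Complete graph, $n\le m$ | $m/n$ | $n/m^2$ |

Even a controller that is told $\Theta_{k-1}$ at time $k$ needs $\gamma^2<1/m$. A large expander comes within a logarithmic factor of this limit with a bounded number of neighbors per node.

## VII. Concluding Remarks

For fully actuated Gaussian plants with a common random-walk matrix, we have found the largest drift compatible with mean-square stability. The answer is exact for one plant, asymptotically exact in the dimension for each fixed connected network, and correct up to an absolute constant in general. We have not tried to optimize that constant.

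The stabilizing law relays raw data and uses Kalman filtering. It remains open how much of the cooperative gain can be reached by the cheaper diffusion NLMS filters of [1]. Exact thresholds for networks in fixed dimension, and for plants that are not fully actuated, also remain open.

## Appendix A: Proof of Lemma 5.6

Choose $T$ so large that $T'=\lceil\sqrt T\rceil$ satisfies
$$D+1<T'\le\varepsilon T,\qquad nT(1-\varepsilon)^{T'-D-1}<\varepsilon. \tag{13}$$
Put $n'=n(1-T'/T)$.

We use three facts about rare sequences.

- A union of boundedly many rare sequences, each shifted by a bounded time, is rare. This follows from Hölder's inequality.
- Suppose $E_k\in\mathcal A_{k+T}$ for some filtration $\{\mathcal A_k\}$, and $\mathbb P(E_k|\mathcal A_k)=o(1)$ uniformly. Then $\{E_k\}$ is rare. To see this, condition successively within each residue class modulo $T$ and use the first fact.
- Changing the first $O(m)$ events affects only the constant $C$.

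We include all times $k\le3m$ among the exceptional ones, so that Lemma 5.2(a) applies below.

*Step 1: Two rare sequences at each node $l$.* Split the i.i.d. vectors $g_s^l$ into blocks of length $3m$, and let $H=\sum g_s^l(g_s^l)^T$ over one block. Gaussian concentration gives $\mathbb P\{\|H\|>m^{6/5}\}\le e^{-c_1m^{6/5}}$ for large $m$.

Suppose $\|H\|\le m^{6/5}$ and $\lambda_{\min}(H)<m^{4/5}$. Then some point $z$ of a fixed $m^{-1/5}$-net of the unit sphere has $z^THz\le4m^{4/5}$. For each such point, $z^THz$ is $\chi^2_{3m}$. This event therefore has probability at most
$$(3m^{1/5})^m(c_2m^{-1/10})^{3m}.$$
Here $c_1,c_2$ are absolute constants. Both probabilities are $o(K^{-3m})$ for every fixed $K$.

Outside these two events, Lemma 5.2(b) gives $\|P_k^l\|\le7m^{7/5}\le m^{3/2}$ throughout the next block. The blocks are independent, so
$$\{\|P_k^l\|>m^{3/2}\} \tag{14}$$
is rare. Next, $\operatorname{tr}P_k^l\ge m^2/(2n)$. Chebyshev's inequality, conditional on $\mathcal G_{k-1}^l$, shows that
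$$\big\{\|P_k^l\|\le m^{3/2},\ |\pi_k^l/\operatorname{tr}P_k^l-1|>m^{-1/8}\big\} \tag{15}$$
is rare too.

*Step 2: The innovations of a window.* Fix $k$, and put
$$P=P_k,\qquad P'=P+TI,\qquad Q=P'(I+tP')^{-1}.$$
Let $J=\{(l,s):k\le s<k+T\}$, listed in time order. For $a=(l,s)$, write $g_a=g_s^l$, $\pi_a=\pi_s^l$ and $a+1=(l,s+1)$.

Condition the frozen model on all observations before time $k$. Let $Y_a$ now denote observation $a$, centered and divided by $(v_{s-1}^l)^{1/2}$. For $a=(l,s)$ and $b=(l',s')$, its covariances are
$$\Gamma_{ab}=g_a^T\big(P+(\min\{s,s'\}-k)I\big)g_b+\delta_a1_{\{a=b\}},\qquad0<\delta_a\le1.$$
Write $\Gamma=R^TR$ with $R$ upper triangular and positive on the diagonal. The counterpart of $Y_a$ in the actual system is the vector
$$\tilde y_a=\frac{y_s^l-\mathbb E[\Theta_k|\mathcal F_k]x_s^l}{\gamma(v_{s-1}^l)^{1/2}}.$$

Let $\Xi=(\tilde y_a)_{a\in J}R^{-1}$. Apply Lemma 5.1 to successive initial segments of the data. It shows that the columns of $\Xi$ are the normalized innovations, and that they are independent $N(0,I)$ vectors given $\mathcal F_k$ and the dithers. Hence
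$$Z=\big(\Xi,\ (\eta_{s+1}^l)_{(l,s)\in J}\big)$$
is an $m\times2nT$ standard Gaussian matrix. It is independent of $\mathcal F_k$ and $\mathcal F_{k+T}$-measurable.

If $\|P\|\le m^{3/2}$, then $\|A\|/\operatorname{tr}A=O(m^{-1/2})$ for each $A\in\{I,P,Q\}$. For $Q$, this uses $\|Q\|/\operatorname{tr}Q\le\|P'\|/\operatorname{tr}P'$. By Chebyshev's inequality,
$$\Big\{\|P\|\le m^{3/2},\ \max_{A\in\{I,P,Q\}}\big\|Z^TAZ/\operatorname{tr}A-I\big\|>m^{-1/8}\Big\} \tag{16}$$
is rare.

Let $E_k$ be the union of (16) and of the events (14) and (15) over all nodes and all times in $[k,k+T]$. This sequence is rare. The rest of the proof takes place outside $E_k$, where $\|P\|\le\|P_k^l\|\le m^{3/2}$.

For $(l,s)\in J$, the matrices $P_s^l-P_s$ and $P+(s-k)I-P_s$ are positive semidefinite. Their ranks are at most $nD$ and $nT$, and their norms are $O(m^{3/2})$. Their traces are thus $o(\operatorname{tr}P)$. Since (15) does not occur,
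$$\pi_a=(1+o(1))\operatorname{tr}P,\qquad a\in J. \tag{17}$$

*Step 3: The dither decorrelates the regressors.* Identify a combination $\sum_bc_bY_b$ with the vector $Rc$. Covariance then becomes the Euclidean inner product, and $\sum_bc_b\tilde y_b=\Xi Rc$.

Let $a=(l,s)\in J$ with $s\ge k+D$, so that $\mathcal C_s^l$ contains all data before time $k$. Let $\bar Y_a$ be the residual of $Y_a$ after regression on $\{Y_b:b\in\mathcal C_s^l\cap J\}$. Then $\|\bar Y_a\|^2=\pi_a+\delta_a$. By Lemma 5.1,
$$y_s^l-\widehat\Theta_s^lx_s^l=\gamma(v_{s-1}^l)^{1/2}\,\Xi\bar Y_a.$$
Adding the dither and normalizing, we obtain
$$g_{a+1}=Zf_{a+1},\qquad f_{a+1}=\begin{pmatrix}\sqrt{1-\beta_a}\;\bar Y_a/\|\bar Y_a\|\\ \sqrt{\beta_a}\;\iota_a\end{pmatrix}. \tag{18}$$
Here $\iota_a$ is the $a$th coordinate vector and $\beta_a=1-q_s^l/v_s^l\ge\varepsilon$. In particular, $\|f_{a+1}\|=1$.

For $a,b\in J$ with times at least $k+D+1$, the absence of (16) now gives
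$$\Gamma_{ab}=\operatorname{tr}P\,\big(f_a^Tf_b+o(1)\big). \tag{19}$$
By (17) and (19), $\|\bar Y_a\|^2=(1+o(1))\|Y_a\|^2$. As $\bar Y_a$ is an orthogonal projection of $Y_a$, this implies $\|Y_a-\bar Y_a\|=o(\|Y_a\|)$. For distinct such $a,b$, (18) and (19) therefore yield
$$|f_{a+1}^Tf_{b+1}|\le(1-\varepsilon)|f_a^Tf_b|+o(1).$$

Let $J'\subset J$ consist of the $n'T$ data with times at least $k+T'$. Iterating the last inequality gives $|f_a^Tf_b|\le(1-\varepsilon)^{T'-D-1}+o(1)$ for distinct $a,b\in J'$. By (13), (19) and Gershgorin's theorem, the vector $Y=(Y_a)_{a\in J'}$ satisfies, for large $m$,
$$\det\operatorname{Cov}(Y)\ge\big((1-\varepsilon)\operatorname{tr}P\big)^{n'T}. \tag{20}$$

*Step 4: The change in $\Psi$.* In the conditioned frozen model, put $F=\sqrt t\,\vartheta_{k+T}+\nu$, with an independent $\nu\sim N(0,I)$. Then
$$\operatorname{Cov}(F)=I+tP',\qquad\operatorname{Cov}(F|Y)\ge I+tP_{k+T},\qquad\operatorname{Cov}(\vartheta_{k+T}|F)=Q.$$
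Factoring the determinant of the joint covariance of $(F,Y)$ in both orders gives
$$\det(I+tP_{k+T})\le\det(I+tP')\,\frac{\det\operatorname{Cov}(Y|F)}{\det\operatorname{Cov}(Y)}. \tag{21}$$

For $a\in J'$, the difference $Y_a-g_a^T\vartheta_{k+T}$ has variance at most $T\|g_a\|^2+1=O(m)$. Also $g_a^TQg_a=(1+o(1))\operatorname{tr}Q$. The bound $\operatorname{tr}Q\ge\operatorname{tr}P'/(1+t\|P'\|)$ shows that $\operatorname{tr}Q$ is at least of order $m^{3/2}$. Hence $\operatorname{Var}(Y_a|F)\le(1+o(1))\operatorname{tr}Q$, and Hadamard's inequality gives
$$\det\operatorname{Cov}(Y|F)\le(1+o(1))(\operatorname{tr}Q)^{n'T}. \tag{22}$$

Since $t=O(1/m)$ and $\operatorname{tr}(I+tP')^{-1}=m-t\operatorname{tr}Q$,
$$\frac{\det(I+tP')}{\det(I+tP)}=\frac1{\det\big(I-tT(I+tP')^{-1}\big)}=(1+o(1))\,e^{tT(m-t\operatorname{tr}Q)}. \tag{23}$$

Combine (17) and (20)–(23). The powers of $\operatorname{tr}P$ cancel, and we are left with
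$$\frac{\Psi(P_{k+T})}{\Psi(P_k)}\prod_{s=k}^{k+T-1}\pi_s^i\le(1+o(1))\Big[\frac{\operatorname{tr}Q}{1-\varepsilon}\,\exp\Big(2-\frac{t^2\operatorname{tr}Q}{n'}\Big)\Big]^T.$$
By $ze^{-z}\le1/e$, the bracket is at most
$$\frac{en'}{(1-\varepsilon)t^2}=\frac{em^2}{4n'(1-\varepsilon)}\le(1-\varepsilon)\Lambda.$$
This proves (12) for large $m$. ∎

## Appendix B: Proof of Lemma 5.7

All probabilities in this proof are conditional on $\mathcal G_{k-h}^i$. Put
$$J=\{(l,s)\in\mathcal C_k^i:s\ge k-h/3\},\qquad H=\sum_{(l,s)\in J}g_s^l(g_s^l)^T.$$
By convexity of $V_i$, the number of these data is $N=V_i(2500\tau_i)\ge2500m$.

We first bound the trace of $H$. For $(l,s)\in J$, we have $d_{il}\le h/3$, and so $s-1\ge k-h+d_{il}$. Thus $\mathcal G_{k-h}^i\subset\mathcal G_{s-1}^l$, and each $g_s^l$ is conditionally $N(0,I)$. Jensen's inequality gives $\mathbb E\exp\{\operatorname{tr}H/(4N)\}\le2^{m/2}$, with no need for independence. Therefore
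$$\mathbb P\{\operatorname{tr}H>10Nm\}\le e^{-2m}. \tag{24}$$

For the smallest eigenvalue, we follow the variational method of [19]. List $J$ in time order. Condition on all drifts and noises, and on all dithers with time index at most $s$ other than $\eta_s^l$. The earlier vectors in the list are then fixed, while $g_s^l$ is Gaussian with covariance at least $I/2$. A Gaussian variable $X$ with any mean satisfies $\mathbb Ee^{-X^2}\le(1+2\operatorname{Var}X)^{-1/2}$. Successive conditioning thus gives, for each fixed $z\in\mathbb R^m$,
$$\mathbb Ee^{F(z)}\le1,\qquad F(z)\triangleq-z^THz+\frac N2\log(1+\|z\|^2).$$
Let $\mu=N(0,I/(100m))$. By Fubini's theorem and Markov's inequality,
$$\mathbb P\Big\{\log\int e^F\,d\mu>2m\Big\}\le e^{-2m}. \tag{25}$$

Now work outside the events in (24) and (25). Let $z_0$ be a unit eigenvector for $\lambda_{\min}(H)$, and let $\mu'=N(z_0,I/(100m))$. The relative entropy of $\mu'$ with respect to $\mu$ is $50m$, so Jensen's inequality gives
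$$\int F\,d\mu'\le50m+\log\int e^F\,d\mu\le52m.$$
Under $\mu'$, we have $\|z\|\ge1$ with probability at least $1/2$. Consequently,
$$\lambda_{\min}(H)\ge\frac{N\log2}4-\frac{\operatorname{tr}H}{100m}-52m\ge\frac N{20}.$$
Lemma 5.2(b) finally gives
$$\operatorname{tr}P_k^i\le\Big(\frac h3\cdot10Nm+m\Big)\frac{20}N\le69hm.\qquad∎$$
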